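# A short proof of strong convergence for the two-parameter inertial subgradient extragradient method in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Xie and Li (2023) proved that an inertial Halpern-type subgradient extragradient method converges strongly to the Bregman projection of its anchor onto the (nonempty) solution set of a variational inequality in a reflexive Banach space. The operator is pseudomonotone and Lipschitz continuous, and its norm is weakly sequentially lower semicontinuous on the feasible set. The Bregman function is strongly convex, and uniformly Fréchet differentiable on bounded sets. We give a short, self-contained proof under the same hypotheses. The anchoring step is treated by an exact identity. As a result, the proof needs no preliminary bound on the iterates, no case distinction or subsequence lemma of Maingé or Saejung–Yotkaew type, and no comparison of consecutive iterates. It also shows that the inertial parameters may be chosen freely in $[0,\theta]$ for any $\theta<1$.

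**Keywords** Bregman distance · Halpern iteration · Pseudomonotone operator · Strong convergence · Subgradient extragradient method

**Mathematics Subject Classification** 47H05 · 47J20 · 47J25 · 65K15

## 1 Introduction

Let $\mathcal C$ be a nonempty closed convex subset of a real reflexive Banach space $\mathscr B$, and let $\mathscr F:\mathscr B\to\mathscr B^*$. This paper concerns the variational inequality problem, which asks for a point $p\in\mathcal C$ with

$$\langle \mathscr Fp,\,y-p\rangle\ge 0,\quad \forall y\in\mathcal C. \tag{1}$$

We write $\mathcal S$ for the set of such points.

In Hilbert space, the extragradient method of Korpelevich (1976) treats monotone Lipschitz problems with two metric projections onto $\mathcal C$ per iteration. Censor et al. (2011) showed that the second projection can be made onto a half-space $T_i\supset\mathcal C$ instead. Their method converges weakly. Kraikaew and Saejung (2014) obtained strong convergence by appending the anchoring step of Halpern (1967):

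$$\begin{cases} t_i=\mathscr P_{\mathcal C}(w_i-\tau\mathscr Fw_i),\\ s_i=\mathscr P_{T_i}(w_i-\tau\mathscr Ft_i),\\ w_{i+1}=\alpha_iw_1+(1-\alpha_i)s_i.\end{cases}\tag{HSEGM}$$

Cai et al. (2018) carried this scheme to 2-uniformly convex Banach spaces. Wu et al. (2023) formulated it with Bregman projections in reflexive spaces, added an inertial step, and allowed different step sizes in the two projections. Their Theorem 1 gives strong convergence for pseudomonotone operators, under the hypotheses recalled in Sect. 3. Related results on Halpern's iteration in Banach spaces are due to Aoyama et al. (2012) and Suantai et al. (2012).

The proof of Wu et al. follows a well-established plan. After a descent inequality for the two projections, one shows that the iterates are bounded. The anchoring step is then estimated twice, once to control the residuals and once to obtain a recursion of the type studied by Xu (2002). The two estimates are joined by a case distinction based on a lemma of Maingé (2008). In each case one shows that the inertial displacement and $w_{i+1}-w_i$ tend to zero along suitable indices, and identifies the weak cluster points.

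We know of no other proof of this particular theorem. The shortest arguments we know for comparable inertial methods replace the two cases by a lemma of Saejung and Yotkaew (2012), as in Tan and Qin (2020). That lemma absorbs the case distinction, but the other steps remain.

The proof given here differs in three respects.

- One exact identity replaces both estimates of the anchoring step. Its two negative terms supply boundedness and small residuals at just those indices where they are needed. The boundedness lemma and the lemmas of Maingé and Saejung–Yotkaew are therefore not used.
- We compare $w_{i+1}$ only with the intermediate points of the same iteration. Neither $w_{i+1}-w_i$ nor the inertial displacement has to be estimated, so the rule that makes the latter small can be dropped.
- Weak limits are identified by applying pseudomonotonicity on one fixed ball. This replaces the auxiliary sequences of tolerances, indices and directions in the usual argument.

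Several ingredients are classical or borrowed, and we credit them where they occur. Every lemma that we use is proved below.

## 2 Preliminaries

Throughout, $f:\mathscr B\to\mathbb R$ is lower semicontinuous, Gâteaux differentiable and $\beta$-strongly convex with $\beta>0$. Thus its Bregman distance satisfies

$$\mathcal D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\frac\beta2\|y-x\|^2,\quad\forall x,y\in\mathscr B. \tag{2}$$

Expanding the definition gives the three point identity (Chen and Teboulle 1993)

$$\langle\nabla f(x)-\nabla f(y),\,z-y\rangle=\mathcal D_f(z,y)+\mathcal D_f(y,x)-\mathcal D_f(z,x). \tag{3}$$

For $x^*\in\mathscr B^*$, the function $f-\langle x^*,\cdot\rangle$ is strictly convex, coercive and weakly lower semicontinuous. Hence it has exactly one minimizer on each nonempty closed convex set $K$. Taking $K=\mathscr B$ shows that $\nabla f:\mathscr B\to\mathscr B^*$ is bijective. Its inverse is $\nabla f^*$, the gradient of the Fenchel conjugate.

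The Bregman projection $Proj^f_K(x)$ is the minimizer of $\mathcal D_f(\cdot,x)$ on $K$. The first-order optimality condition for $z=Proj_K^f(\nabla f^*(x^*))$ reads

$$\langle x^*-\nabla f(z),\,y-z\rangle\le0,\quad\forall y\in K. \tag{4}$$

The operator $\mathscr F$ is called pseudomonotone if, for all $x,y\in\mathscr B$,

$$\langle\mathscr Fx,y-x\rangle\ge0\ \Rightarrow\ \langle\mathscr Fy,y-x\rangle\ge0 .$$

We record four elementary facts. Lemma 1 is a dual form of the familiar decomposition of Bregman distances about a mean (compare Banerjee et al. 2005). Lemma 2 is a form of the uniform continuity of $\nabla f$ (Reich and Sabach 2009). Lemma 3 is Minty's lemma (see Cottle and Yao 1992). Lemma 4 is a two-step form of the lemma of Xu (2002), a version of which is quoted by Wu et al. (2023).

**Lemma 1** *If $\nabla f(w)=\alpha\nabla f(u)+(1-\alpha)\nabla f(s)$, then for every $p\in\mathscr B$,*

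$$\mathcal D_f(p,w)=\alpha\big[\mathcal D_f(p,u)-\mathcal D_f(w,u)\big]+(1-\alpha)\big[\mathcal D_f(p,s)-\mathcal D_f(w,s)\big].$$

*Proof* Apply (3) to both terms of

$$\alpha\langle\nabla f(u)-\nabla f(w),p-w\rangle+(1-\alpha)\langle\nabla f(s)-\nabla f(w),p-w\rangle=0.\qquad\square$$

**Lemma 2** *Let $f$ be uniformly Fréchet differentiable on bounded sets. If $\{t_i\}$ is bounded and $\mathcal D_f(t_i,x_i)\to0$, then $\|\nabla f(x_i)-\nabla f(t_i)\|\to0$.*

*Proof* For $\rho>0$ and $\|h\|=1$, identity (3) gives

$$\rho\langle\nabla f(x_i)-\nabla f(t_i),h\rangle\le\mathcal D_f(t_i+\rho h,t_i)+\mathcal D_f(t_i,x_i).$$

Hence $\limsup_i\|\nabla f(x_i)-\nabla f(t_i)\|\le\sup_{i,\,\|h\|=1}\mathcal D_f(t_i+\rho h,t_i)/\rho$. By uniform differentiability, the right side tends to $0$ as $\rho\downarrow0$. □

**Lemma 3** *If $\mathscr F$ is continuous and pseudomonotone, then*

$$\mathcal S=\{q\in\mathcal C:\langle\mathscr Fy,y-q\rangle\ge0,\ \forall y\in\mathcal C\}.$$

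*In particular, $\mathcal S$ is closed and convex.*

*Proof* Pseudomonotonicity gives the inclusion $\subset$. For the converse, replace $y$ by $q+\rho(y-q)$ with $\rho\in(0,1)$, divide by $\rho$, and let $\rho\downarrow0$. □

**Lemma 4** *Let $a_i\ge0$, $0\le\theta_i\le\theta<1$, $\alpha_i\in(0,1)$, $\sum_i\alpha_i=\infty$ and $\limsup_i b_i\le0$. If*

$$a_{i+1}\le(1-\alpha_i)\big[(1-\theta_i)a_i+\theta_ia_{i-1}\big]+\alpha_ib_i,\quad\forall i\ge1, \tag{5}$$

*then $a_i\to0$.*

*Proof* Fix $\varepsilon>0$, and put

$$e_i:=\max\{a_i-\varepsilon,0\},\qquad m_i:=(1-\theta)e_i+\theta\max\{e_i,e_{i-1}\}.$$

Both $e_i$ and $(1-\theta_i)e_i+\theta_ie_{i-1}$ are at most $m_i$. For large $i$ we have $b_i\le\varepsilon$, so subtracting $\varepsilon$ from (5) gives $e_{i+1}\le(1-\alpha_i)m_i$. Therefore

$$m_{i+1}\le(1-\theta)(1-\alpha_i)m_i+\theta m_i=\big(1-(1-\theta)\alpha_i\big)m_i .$$

Since $\sum_i\alpha_i=\infty$, we get $m_i\to0$. Thus $\limsup_i a_i\le\varepsilon$ for every $\varepsilon>0$. □

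## 3 Main results

We work under the hypotheses of Wu et al. (2023), leaving out their auxiliary sequence $\{\epsilon_i\}$.

(C1) $\mathscr B$ is a real reflexive Banach space, and $\mathcal C\subset\mathscr B$ is nonempty, closed and convex. The function $f:\mathscr B\to\mathbb R$ is lower semicontinuous, strongly coercive and Legendre. On bounded sets it is bounded, uniformly Fréchet differentiable and $\beta$-strongly convex.

(C2) $\mathscr F:\mathscr B\to\mathscr B^*$ is pseudomonotone and $L$-Lipschitz continuous, $\mathcal S\ne\emptyset$, and

$$\{q_i\}\subset\mathcal C,\ q_i\rightharpoonup q\ \Rightarrow\ \|\mathscr Fq\|\le\liminf_{i\to\infty}\|\mathscr Fq_i\|. \tag{6}$$

(C3) $\{\alpha_i\}\subset(0,1)$, $\alpha_i\to0$ and $\sum_{i=1}^\infty\alpha_i=\infty$.

Any two points lie in a common ball, so (C1) implies (2), and Sect. 2 applies.

**Algorithm 1**

**Initialization:** Choose $\theta\in[0,1)$, $\tau\in(0,\beta/L)$, $\xi\in(0,\tau]$ and $w_0,w_1\in\mathscr B$.

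**Iterative steps:** For $i=1,2,\dots$, do the following.

**Step 1.** Pick any $\theta_i\in[0,\theta]$ and put

$$x_i=\nabla f^*\big((1-\theta_i)\nabla f(w_i)+\theta_i\nabla f(w_{i-1})\big),\qquad t_i=Proj^f_{\mathcal C}\big(\nabla f^*(\nabla f(x_i)-\tau\mathscr Fx_i)\big).$$

**Step 2.** With $T_i:=\{y\in\mathscr B:\langle\nabla f(x_i)-\tau\mathscr Fx_i-\nabla f(t_i),y-t_i\rangle\le0\}$, put

$$s_i=Proj^f_{T_i}\big(\nabla f^*(\nabla f(x_i)-\xi\mathscr Ft_i)\big).$$

**Step 3.** Put

$$w_{i+1}=\nabla f^*\big(\alpha_i\nabla f(w_1)+(1-\alpha_i)\nabla f(s_i)\big).$$

**Remark 1**

1. By (4), we have $\mathcal C\subset T_i$ for every $i$.
2. Algorithm 3 of Wu et al. (2023) is the special case $\theta\in(0,\frac12)$ and $\theta_i=\min\{\theta,\epsilon_i/\|w_i-w_{i-1}\|\}$, where $0<\epsilon_i=o(\alpha_i)$ and $\theta_i=\theta$ if $w_i=w_{i-1}$. It also stops if $t_i=x_i$ or $\mathscr Ft_i=0$. In either event $t_i\in\mathcal S$, by (4) or by (1), respectively. Every infinite run of their algorithm is a run of Algorithm 1, so Theorem 1 below contains their Theorem 1.

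The descent inequality that we need is contained in Lemma 12 of Wu et al. (2023). The proof is their computation in condensed form.

**Lemma 5** *Let (C1) and (C2) hold, and put $c:=\frac\xi\tau\big(1-\frac{\tau L}\beta\big)\in(0,1)$. For all $p\in\mathcal S$ and $i\ge1$, the iterates of Algorithm 1 satisfy*

$$\mathcal D_f(p,s_i)\le\mathcal D_f(p,x_i)-c\big[\mathcal D_f(t_i,x_i)+\mathcal D_f(s_i,t_i)\big].$$

*Proof* We omit the index $i$. Since $p\in T$, inequality (4) and Lemma 3 give

$$\langle\nabla f(x)-\nabla f(s),p-s\rangle\le\xi\langle\mathscr Ft,p-s\rangle\le\xi\langle\mathscr Ft,t-s\rangle .$$

Since $s\in T$,

$$\langle\nabla f(x)-\nabla f(t),s-t\rangle\le\tau\langle\mathscr Fx,s-t\rangle .$$

Add $\xi/\tau$ times the second inequality to the first, and expand the left sides by (3):

$$\mathcal D_f(p,s)-\mathcal D_f(p,x)+\Big(1-\frac\xi\tau\Big)\mathcal D_f(s,x)+\frac\xi\tau\big[\mathcal D_f(t,x)+\mathcal D_f(s,t)\big]\le\xi\langle\mathscr Fx-\mathscr Ft,s-t\rangle .$$

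By (2), the right side is at most $\xi L\|x-t\|\,\|s-t\|\le\frac{\xi L}\beta[\mathcal D_f(t,x)+\mathcal D_f(s,t)]$. Dropping the term $(1-\xi/\tau)\mathcal D_f(s,x)\ge0$ gives the claim. □

The next lemma plays the role of Lemma 14 of Wu et al. (2023). The idea of perturbing the test point before using pseudomonotonicity comes from Vuong (2018); see also Boţ et al. (2020). Here we use the implication in the other direction, on a ball of fixed radius.

**Lemma 6** *Let (C1) and (C2) hold. If the iterates of Algorithm 1 satisfy $t_i\rightharpoonup q$ and $\mathcal D_f(t_i,x_i)\to0$ along a subsequence, then $q\in\mathcal S$.*

*Proof* All indices below belong to the subsequence. The points $t_i$ are bounded, and $q\in\mathcal C$ because $\mathcal C$ is weakly closed. Suppose that $q\notin\mathcal S$. By Lemma 3, there is $y\in\mathcal C$ with

$$\lim_i\langle\mathscr Fy,t_i-y\rangle=\langle\mathscr Fy,q-y\rangle>0 .$$

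Since $\mathscr F$ is continuous and $\{t_i\}$ is bounded, the functions $z\mapsto\langle\mathscr Fz,t_i-z\rangle$ are equicontinuous at $y$. So there is $\delta>0$ such that, for all large $i$, they are nonnegative on the ball $\|z-y\|\le\delta$. By pseudomonotonicity, $\langle\mathscr Ft_i,t_i-z\rangle\ge0$ on that ball. Taking the infimum over $z$, and then using $y\in T_i$, we get

$$\delta\|\mathscr Ft_i\|\le\langle\mathscr Ft_i,t_i-y\rangle\le\Big\langle\mathscr Ft_i-\mathscr Fx_i+\frac{\nabla f(x_i)-\nabla f(t_i)}\tau,\ t_i-y\Big\rangle .$$

The right side tends to $0$ by (2), the Lipschitz continuity of $\mathscr F$ and Lemma 2. Now (6) gives $\mathscr Fq=0$. Hence $q\in\mathcal S$, a contradiction. □

**Theorem 1** *Under (C1)–(C3), every sequence $\{w_i\}$ generated by Algorithm 1 converges in norm to $p=Proj^f_{\mathcal S}(w_1)$.*

*Proof* The point $p$ is well defined by Lemma 3. Put

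$$a_i:=\mathcal D_f(p,w_i),\qquad r_i:=\mathcal D_f(t_i,x_i)+\mathcal D_f(s_i,t_i)+\mathcal D_f(w_{i+1},s_i).$$

Lemma 1 applied to Step 3, followed by Lemma 5 and $c\le1$, gives

$$a_{i+1}\le\alpha_i\big[\mathcal D_f(p,w_1)-\mathcal D_f(w_{i+1},w_1)\big]+(1-\alpha_i)\big[\mathcal D_f(p,x_i)-c\,r_i\big].$$

Lemma 1 applied to Step 1 gives $\mathcal D_f(p,x_i)\le(1-\theta_i)a_i+\theta_ia_{i-1}$. Hence (5) holds with

$$b_i:=\mathcal D_f(p,w_1)-\mathcal D_f(w_{i+1},w_1)-c\,\frac{1-\alpha_i}{\alpha_i}\,r_i .$$

By Lemma 4 and (2), it suffices to show that $\limsup_i b_i\le0$.

If this fails, there are $\varepsilon>0$ and a subsequence along which

$$\mathcal D_f(w_{i+1},w_1)+c\,\frac{1-\alpha_i}{\alpha_i}\,r_i\le\mathcal D_f(p,w_1)-\varepsilon. \tag{7}$$

Both terms on the left are nonnegative. Along this subsequence, therefore, $w_{i+1}$ is bounded by (2), and $r_i\to0$ because $\alpha_i\to0$. In particular, $\mathcal D_f(t_i,x_i)\to0$ and, by (2),

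$$\|w_{i+1}-t_i\|\le\|w_{i+1}-s_i\|+\|s_i-t_i\|\to0 .$$

By reflexivity, $w_{i+1}$ and $t_i$ have a common weak limit $q$ along a further subsequence, and $q\in\mathcal S$ by Lemma 6. Since $\mathcal D_f(\cdot,w_1)$ is weakly lower semicontinuous, (7) yields

$$\mathcal D_f(q,w_1)\le\mathcal D_f(p,w_1)-\varepsilon .$$

This is impossible, because $p$ minimizes $\mathcal D_f(\cdot,w_1)$ on $\mathcal S$. □

**Remark 2** Keeping a residual divided by $\alpha_i$ inside the recursion is a known device for Halpern-type methods. A recent instance is Lemma 3.2 of Colao and Foglia (2026), where it is used together with a boundedness lemma and Maingé's two cases. The gain above comes from combining this device with the two negative terms in Lemma 1. The term $\mathcal D_f(w_{i+1},s_i)$ ties $w_{i+1}$ to $t_i$. The term $\mathcal D_f(w_{i+1},w_1)$ both bounds the subsequence and produces the contradiction.

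In a Hilbert space, $f=\frac12\|\cdot\|^2$ satisfies (C1) with $\beta=1$. Then $\nabla f$ is the identity and Bregman projections are metric projections, so Theorem 1 takes the following form. The case $\theta=0$ is Corollary 1 of Wu et al. (2023).

**Corollary 1** *Let $\mathcal C$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$, and let (C2) and (C3) hold with $\mathscr B=\mathscr H$. Let $0<\xi\le\tau<1/L$, $0\le\theta_i\le\theta<1$ and $w_0,w_1\in\mathscr H$. Define*

$$\begin{cases}x_i=(1-\theta_i)w_i+\theta_iw_{i-1},\\ t_i=\mathscr P_{\mathcal C}(x_i-\tau\mathscr Fx_i),\\ w_{i+1}=\alpha_iw_1+(1-\alpha_i)\mathscr P_{T_i}(x_i-\xi\mathscr Ft_i),\end{cases}$$

*where $T_i=\{y\in\mathscr H:\langle x_i-\tau\mathscr Fx_i-t_i,y-t_i\rangle\le0\}$. Then $w_i\to\mathscr P_{\mathcal S}(w_1)$ in norm.*

## 4 Conclusions

The convergence theorem of Wu et al. (2023) follows from a single scalar recursion. If the error term of that recursion had a positive upper limit, some solution would be closer to the anchor, in Bregman distance, than the projection $p$. Under (C1)–(C3) and $0<\xi\le\tau<\beta/L$, the argument covers every choice of inertial parameters in $[0,\theta]$ with $\theta<1$. As in the original algorithm, the inertial step is a convex combination of $\nabla f(w_i)$ and $\nabla f(w_{i-1})$. We make no claim about extrapolation, which corresponds to $\theta_i<0$.
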